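\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{{\mathsf T}}
\numberwithin{equation}{section}

\title{The Overlap of the Maximizer and the Minimizer\\
in the Sherrington--Kirkpatrick Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
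\maketitle

\begin{abstract}
We extend the coupled susceptibility of the zero-field Gaussian
Sherrington--Kirkpatrick model to negatively correlated disorder.
At correlation $-1$ and zero temperature it compares the maximizer
$\sigma$ and the minimizer $\tau$ of one Hamiltonian $H$. We prove that
$\sigma\cdot\tau/\sqrt N$ is asymptotically Gaussian with variance
\[
 \int_0^1\!\!\int_0^1\frac{1-b(q)b(q')}{(1+b(q)b(q'))^3}\,\dd q\,\dd q'
 \in(0,1),\qquad
 b(q)=\lim_{\beta\to\infty}\beta\int_q^1\mu_\beta([0,s])\,\dd s,
\]
where $\mu_\beta$ is the Parisi measure. More generally, the
disorder-averaged overlap satisfies a local limit theorem in $\ell^1$ for
every fixed $\beta\in(0,\infty]$ and every fixed correlation in $[-1,1)$.
With diagonal disorder omitted, the covariance of $\max H$ and $\max(-H)$
lies in $[0,1/2]$ for all $N$, and we compute its limit. The proofs combine
an interpolation on the edges at one spin with Gaussian correlation
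inequalities. The limit theorems also use the variance bounds and the
overlap theorem of Aronow and Lopatto.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Sherrington--Kirkpatrick (SK) Hamiltonian~\cite{SK} is a random
quadratic form on $\{\pm1\}^N$. Its free energy is given by the Parisi
formula~\cite{Tal06}, whose minimizer $\mu_\beta$ is unique~\cite{AC}.
Changing the sign of the disorder preserves its law, so this theory
describes both the top and the bottom of the energy landscape. It does not
say how the two are related in a single sample.

We use the following notation. Let $g=(g_{ij})_{i<j}$ have the standard
Gaussian law $\gamma$, and let $W=W(g)$ be the symmetric matrix with
entries $g_{ij}/\sqrt N$ and zero diagonal. Put
\[
 H_g(\sigma)=\tfrac12\sigma^\T W\sigma,\qquad
 Y(g)=\frac1\beta\log\sum_\sigma e^{\beta H_g(\sigma)},\qquad
 \mathcal G_g(\sigma)=e^{\beta(H_g(\sigma)-Y(g))}.
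\]
At $\beta=\infty$, $Y(g)=\max H_g$, and $\mathcal G_g$ is uniform on the two
maximizers. Let $g,g'$ have entrywise correlation $\rho\in[-1,1]$. Given
both, draw $\sigma\sim\mathcal G_g$ and $\tau\sim\mathcal G_{g'}$
independently. We write $\PP_\rho$ and $\nu_\rho$ for probability and
expectation over the disorder and the spins together, and set
\[
 X=\frac{\sigma\cdot\tau}{\sqrt N},\qquad
 \widehat\chi_N(\rho)=\nu_\rho[X^2],\qquad Y_\pm=Y(\pm g).
\]

Tierz~\cite{Tierz} studies the coupled susceptibility $\widehat\chi_N$ on
$[0,1]$. By varying the correlation only on the edges incident to one spin,
he obtains an identity whose main term pairs two positive semidefinite
matrices. It yields $\widehat\chi_N(\rho)\le(1-\beta^2\rho)^{-1}$ when
$0\le\beta^2\rho<1$, and hence a bound on $\Var Y$.

We ask what $\widehat\chi_N$ does on $[-1,0]$. There the same positivity
gives a bound that does not depend on the temperature. The endpoint
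$\rho=-1$ is of particular interest, because at $\beta=\infty$ the
configurations $\sigma$ and $\tau$ then maximize and minimize the same
Hamiltonian. We determine the limiting law of their overlap and the
limiting covariance of the two extreme values.

\subsection{Main results}

\begin{theorem}[Finite-size inequalities]\label{thm:finite}
Let $N\ge2$ and $\beta\in(0,\infty]$. The function $\widehat\chi_N$ is
nondecreasing on $[-1,1]$, so $\widehat\chi_N\le1$ on $[-1,0]$. Moreover,
\begin{gather}
 \PP(Y_+\le x,\ Y_-\le y)\ge\PP(Y_+\le x)\,\PP(Y_-\le y)
 \qquad(x,y\in\R),\label{eq:pqd}\\
 \Cov(Y_+,Y_-)=\frac12\int_{-1}^0\bigl(1-\widehat\chi_N(\rho)\bigr)\dd\rho
 \in[0,\tfrac12].\label{eq:cov}
\end{gather}
Consequently $|\Cov(F_1(Y_+),F_2(Y_-))|\le1/2$ for all $1$-Lipschitz
$F_1,F_2$.
\end{theorem}

For $1\le\beta\le\infty$ the variance of $Y$ diverges~\cite{DH,AL1}. The
last inequality then shows that $Y_+$ and $Y_-$, centered and divided by
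their standard deviation, are asymptotically independent.

To state the limits, define
\[
 b_\beta(q)=\beta\int_q^1\mu_\beta([0,s])\,\dd s\quad(\beta<\infty),
 \qquad b_\infty=\lim_{\beta\to\infty}b_\beta .
\]
Lemma~\ref{lem:moments} shows that the limit exists almost everywhere and
that $0\le b_\beta\le1$. For $\rho\in[-1,1)$ put
\begin{equation}\label{eq:V}
 V_\beta(\rho)=\int_0^1\!\!\int_0^1
 \frac{1+\rho\,b_\beta(q)b_\beta(q')}{(1-\rho\,b_\beta(q)b_\beta(q'))^3}
 \,\dd q\,\dd q'.
\end{equation}

\begin{theorem}[Local limit theorem]\label{thm:llt}
Fix $\beta\in(0,\infty]$ and $\rho\in[-1,1)$. Then $V=V_\beta(\rho)>0$, and
\begin{equation}\label{eq:llt}
 \sum_{n\in N+2\mathbb Z}\Bigl|\PP_\rho(\sigma\cdot\tau=n)
 -\frac{2}{\sqrt{2\pi VN}}\,e^{-n^2/(2VN)}\Bigr|\longrightarrow0.
\end{equation}
In particular $X$ converges in law to $\mathcal N(0,V)$.
\end{theorem}

\begin{theorem}[Limits of the susceptibility and the covariance]
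\label{thm:cov}
Fix $\beta\in(0,\infty]$. Then $\widehat\chi_N(\rho)\to V_\beta(\rho)$ for
every $\rho\in[-1,0]$, and
\[
 \Cov(Y_+,Y_-)\longrightarrow\frac12-\frac12\int_0^1\!\!\int_0^1
 \frac{\dd q\,\dd q'}{(1+b_\beta(q)b_\beta(q'))^2}.
\]
\end{theorem}

\begin{remark}[Size of the limiting variance]\label{rem:size}
For $\beta\le1$ one has $b_\beta(q)=\beta(1-q)$, so
$V_\beta(\rho)=(1-\beta^2\rho)^{-1}$. In general, the case $k=1$ of
Lemma~\ref{lem:moments} identifies $e_\beta:=\int b_\beta$ with the limit of
$H_g(\sigma)/N$. Thus $0<e_\beta\le\sqrt{\log2}<1$. The function
$(1-x)/(1+x)^3$ is convex and decreasing on $[0,1]$, which gives
\[
 0<\frac{1-e_\beta^2}{(1+e_\beta^2)^3}\le V_\beta(-1)\le1-e_\beta^2,
 \qquad V_\beta(-1)\le V_\beta(\rho)\le1\quad(-1\le\rho\le0).
\]
The maximizer and the minimizer are therefore closer to orthogonal than two
uniform configurations, by a constant factor. On the sphere they are
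eigenvectors of $W$ and are exactly orthogonal.
\end{remark}

\subsection{Relation to earlier work}

For fixed $\rho\in(0,1)$, the overlap $X/\sqrt N$ tends to zero. This is
disorder chaos, proved in~\cite{Cha} for $\beta<\infty$ and in~\cite{CHL}
for ground states. A Gaussian overlap of width $N^{-1/2}$ was predicted by a
replica calculation in~\cite{Asp}. At $\beta=1$, sharp estimates of
$\widehat\chi_N$ for positive $\rho$ appear in~\cite{DH}. For $\beta>1$, the
variance bounds of~\cite{AL1} give $\widehat\chi_N(\rho)=O(N^{7/15})$,
including at zero temperature. The variance asymptotics announced
in~\cite{OAI} improve this to $O(N^{1/3})$ at finite $\beta$. These results
concern positive correlation and do not reach $\rho=-1$.

For $\beta<1$, the joint fluctuations of $Y_\pm$ can be read from the cycle
expansion of~\cite{ALR}, and Theorem~\ref{thm:cov} agrees with it. The
random matrix analogue of Theorem~\ref{thm:finite} is the asymptotic
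independence of extreme eigenvalues~\cite{BDN,Bor}.
Theorem~\ref{thm:finite} is a short application of known Gaussian
principles: its monotonicity statement is the argument of Hu~\cite{Hu} for
convex functions, and \eqref{eq:pqd} follows from~\cite{NT}. The main new
content is in Theorems~\ref{thm:llt} and~\ref{thm:cov}, especially at
$\beta=\infty$ and $\rho=-1$.

Several ideas in the proofs are borrowed. The incident-edge interpolation
is that of~\cite{Tierz}, and is a form of the cavity method~\cite{Tal11}.
Log-concavity of the disorder given the spin is used as in~\cite{AL1}. The
doubling in Lemma~\ref{lem:doubling} is a standard device for inequalities
of Brascamp--Lieb type. The calculation in Appendix~\ref{app:moments} is the
multiplication rule for Parisi matrices~\cite{MP}.

\subsection{Proof structure}

Apart from textbook facts, we use four external inputs.
\begin{enumerate}
\item[(I1)] For each $\beta\in(0,\infty]$, $\Var Y\le C_\beta N^{7/15}$.
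For $\beta>1$ see \cite[Theorems~1.3 and~1.4]{AL1}. For $\beta\le1$ the
bound of~\cite{Tierz} is logarithmic. Any exponent below $1/2$ would
suffice.
\item[(I2)] For $\beta<\infty$, the overlap array of replicas from
$\mathcal G_g$ converges in law to
$(\epsilon_\alpha\epsilon_\ell q_{\alpha\ell})$, where the $\epsilon_\ell$
are signs and $(q_{\alpha\ell})$ is nonnegative and ultrametric. Given the
signed overlaps of the first $n\ge2$ replicas, $q_{1,n+1}$ has law
$n^{-1}(\mu_\beta+\sum_{\ell=2}^n\delta_{q_{1\ell}})$
\cite[Theorems~1.1 and~1.2]{AL2}.
\item[(I3)] If $F_1,F_2$ are log-concave and $\int xF_i\,\dd\gamma=0$, then
$\int F_1F_2\,\dd\gamma\ge\int F_1\,\dd\gamma\int F_2\,\dd\gamma$
\cite[Theorem~2.4 and Lemma~2.6]{NT}.
\item[(I4)] If $F_1,F_2$ are even and log-concave, and $g^1,g^2$ have
entrywise correlation $t$, then $\E[F_1(g^1)F_2(g^2)]$ is nondecreasing in
$t\in[0,1]$. Royen~\cite{Roy,LM} proves this for intersections of symmetric
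slabs. The stated form follows by approximation and integration over level
sets.
\end{enumerate}

Section~\ref{sec:finite} proves Theorem~\ref{thm:finite} and a uniform
integrability bound for $X^2$. Section~\ref{sec:one} collects facts about
one system. Section~\ref{sec:interior} treats $|\rho|<1$. Part of the
disorder is then independent between the systems, and averaging over it
makes even the ground state a smooth function of the rest. The
incident-edge interpolation, applied to polynomials in $W$, leads to
Stein's equation. At $\rho=-1$ no such smoothing is available.
Section~\ref{sec:endpoint} shows that the probability of a typical overlap
value cannot drop quickly as $\rho\downarrow-1$. Since the total mass is
one, this one-sided bound identifies the law at the endpoint. Two
calculations are deferred to the appendices.

\section{The incident-edge identity at negative correlation}
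\label{sec:finite}

Let $\beta<\infty$. The results of this section extend to $\beta=\infty$ by
taking a limit at fixed $N$. If edge $e$ has its own correlation $\rho_e$,
Price's formula~\cite{Price} states that
\begin{equation}\label{eq:price}
 \partial_{\rho_e}\E[F(g)F'(g')]=\E[\partial_eF(g)\,\partial_eF'(g')].
\end{equation}
Put $u_i=\sigma_i\tau_i$. With two replicas in each system, write
\[
 \Box\Phi=\Phi(\sigma^1,\tau^1)-\Phi(\sigma^1,\tau^2)
 -\Phi(\sigma^2,\tau^1)+\Phi(\sigma^2,\tau^2).
\]
Applying \eqref{eq:price} to the Gibbs weights and symmetrizing over
replicas gives
\begin{equation}\label{eq:box}
 \partial_{\rho_{ij}}\nu[\Phi]
 =\frac{\beta^2}{4N}\,\nu\bigl[\Box\Phi\;\Box(u_iu_j)\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Summing \eqref{eq:box} over all edges gives
$\widehat\chi_N'=\frac{\beta^2}8\nu[(\Box X^2)^2]\ge0$, and
$\widehat\chi_N(0)=1$. Let $G_{ij}=\sum_\sigma\mathcal G_g(\sigma)
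\sigma_i\sigma_j$. Since $\partial_{ij}Y=G_{ij}/\sqrt N$, formula
\eqref{eq:price} gives
$\partial_\rho\E[Y(g)Y(g')]=(\widehat\chi_N-1)/2$. This proves
\eqref{eq:cov}.

The sets $\{Y_+\le x\}$ and $\{Y_-\le y\}$ are convex. They are invariant
under the gauge transformations $g_{ij}\mapsto\epsilon_i\epsilon_jg_{ij}$,
so their Gaussian barycenters vanish, and (I3) gives \eqref{eq:pqd}. By
Hoeffding's formula, $\Cov(F_1(Y_+),F_2(Y_-))$ is the integral of
$F_1'(x)F_2'(y)$ against the difference of the two sides of
\eqref{eq:pqd}. That difference is nonnegative and has integral
$\Cov(Y_+,Y_-)\le1/2$.
\end{proof}

To pass from convergence in law to second moments we need slightly more
than $\widehat\chi_N\le1$. Let $\psi$ be the odd function with
$\psi'(x)=\log(1+|x|)$.

\begin{lemma}[Four-point inequality]\label{lem:four}
For real $p_1,p_2,q_1,q_2$, put $\Box F=F(p_1)+F(p_2)-F(q_1)-F(q_2)$. Then
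$\Box\psi\,\Box x\ge-20\,[(\Box x)^2+(\Box x^2)^2]$.
\end{lemma}

\begin{proof}
Order the points so that $p_1\le p_2$ and $q_1\le q_2$. Let $d_i=p_i-q_i$,
let $I_i$ be the interval between $p_i$ and $q_i$, let $m_i$ be its
midpoint, and let $c_i\ge0$ be the mean of $\psi'$ on it. Then
\[
 \Box x=d_1+d_2,\qquad \Box x^2=2(d_1m_1+d_2m_2),\qquad
 \Box\psi=c_1d_1+c_2d_2.
\]
If $d_1d_2\ge0$, the product is nonnegative. Otherwise one pair of points
encloses the other, so the diameter $\Delta$ of the four points is at most
$2|m_2-m_1|$. Relabel so that $|m_1|\le|m_2|$, and put $r=1+|m_1|$.

We claim that $|c_i-\log r|\le4\Delta/r$. On $I_i$ we have
$\psi'-\log r\le\Delta/r$. If $\Delta\le r/2$, we also have
$\log r-\psi'\le2\Delta/r$. If $\Delta>r/2$, it suffices to show that
$(\log r-\psi')_+$ has mean at most $2$ on $I_i$. When $|I_i|\le r$ this
function is at most $\log2$ on $I_i$. When $|I_i|>r$, use that its integral
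over $\R$ is at most $2r$.

Thus $|c_2-c_1|\le16|m_2-m_1|/r$. Since
$d_2(m_2-m_1)=\frac12\Box x^2-m_1\Box x$, we get
$|(c_2-c_1)d_2|\le8|\Box x^2|+16|\Box x|$. The lemma follows from
$\Box\psi=c_1\Box x+(c_2-c_1)d_2$.
\end{proof}

\begin{proposition}[Uniform integrability]\label{prop:ui}
There is an absolute constant $C$ such that, for all $N\ge2$ and $\beta$,
$\int_{-1}^0\nu_\rho[X^2\log(1+|X|)]\,\dd\rho\le C$.
\end{proposition}

\begin{proof}
Let $\nu_{\rho,\lambda}$ have correlation $\lambda$ on the edges at site $1$
and $\rho$ on the others. Put $\widehat X=u_1X-N^{-1/2}$. By \eqref{eq:box},
\[
 \partial_\lambda\nu_{\rho,\lambda}[\Phi]
 =\frac{\beta^2}{4\sqrt N}\nu_{\rho,\lambda}[\Box\Phi\,\Box\widehat X],
 \qquad
 \partial_\rho\nu_{\rho,\lambda}[\Phi]
 =\frac{\beta^2}{8}\nu_{\rho,\lambda}[\Box\Phi\,\Box\widehat X^2].
\]
At $\lambda=0$, a gauge transformation at site $1$ of the first system shows
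that $\widehat X$ is symmetric. For odd $F$, site symmetry gives
$\nu_\rho[XF(X)]=\sqrt N\nu_\rho[F(\widehat X+N^{-1/2})]$. Hence
\begin{equation}\label{eq:incident}
 \nu_\rho[XF(X)]
 =\sqrt N\,\nu_\rho\bigl[F(\widehat X+N^{-1/2})-F(\widehat X)\bigr]
 -\frac{\beta^2}4\int_\rho^0
 \nu_{\rho,\lambda}[\Box F(\widehat X)\,\Box\widehat X]\,\dd\lambda .
\end{equation}
For $F(x)=x$ this is the identity of~\cite{Tierz}. It shows that
$\frac{\beta^2}4\int_\rho^0\nu_{\rho,\lambda}[(\Box\widehat X)^2]
\dd\lambda\le1$. The formula for $\partial_\rho$ and Fubini's theorem give
\[
 \frac{\beta^2}8\int_{-1}^0\!\int_\rho^0
 \nu_{\rho,\lambda}[(\Box\widehat X^2)^2]\,\dd\lambda\,\dd\rho
 =\int_{-1}^0(\nu_{\lambda,\lambda}-\nu_{-1,\lambda})[\widehat X^2]
 \,\dd\lambda\le4 .
\]
Now take $F=\psi$ in \eqref{eq:incident}. The first term on the right is at
most $\nu_\rho[1+|X|]\le2$. Lemma~\ref{lem:four} and the two bounds above
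control the integral in $\rho$ of the second. Finally,
$x\psi(x)\ge\frac12x^2\log(1+|x|)$.
\end{proof}

\section{The disorder seen from a Gibbs sample}\label{sec:one}

Fix $c\in(0,1]$ and put $c'=\sqrt{1-c^2}$. Let $z$ be an independent copy of
$g$, let $Z=W(z)$, and draw $\sigma$ from $\mathcal G_{cg+c'z}$. Define
\[
 M_g(\sigma)=\E_z\,\mathcal G_{cg+c'z}(\sigma),\qquad
 f_c(g)=2^NM_g(\one),\qquad \dd\pi=f_c\,\dd\gamma .
\]
Gibbs weights are log-concave in the disorder, and so are $M_g(\sigma)$ and
$f_c$, by Pr\'ekopa's theorem. By gauge invariance $\sigma$ is uniform and
$(\sigma_i\sigma_jg_{ij})$ has law $\pi$. The pair
$(\sigma_i\sigma_jg_{ij},\sigma_i\sigma_jz_{ij})$ likewise has a law that is
invariant under site permutations and has a log-concave density with
respect to $\gamma\otimes\gamma$. Such a law satisfies Gaussian
concentration for Lipschitz functions, also after conditioning on a convex
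set~\cite{BGL}.

\paragraph{Convention at zero temperature.}
All derivatives below are taken at finite $\beta$. To treat $\beta=\infty$,
we use a finite $\beta_N\ge N$ so large that the law of $(g,z,\sigma)$ is
within $N^{-2}$ of its zero-temperature limit in total variation. The
corresponding $Y$ differs from $\max H_g$ by at most $1$, so (I1) still
holds. Our constants depend on $\beta$ only through (I1) and a positive
lower bound on $\beta$.

\begin{lemma}[Structure of the score]\label{lem:score}
Let $v$ be the symmetric matrix with entries $\partial_{ij}\log M_g(\sigma)$
and zero diagonal, and let $h=v\sigma/\sqrt N$. Then
$\sigma_i\sigma_jv_{ij}\ge0$ and
\[
 B:=h\sigma^\T+\sigma h^\T-\sqrt N\,v\succeq0 .
\]
In particular $x^\T vx\le0$ whenever $x\cdot\sigma=0$.
\end{lemma}

\begin{proof}
We may take $\sigma=\one$. If $\sigma'$ is a second sample from
$\mathcal G_{cg+c'z}$, then
$\sqrt Nv_{ij}=\frac{c\beta}2\E[(\sigma'_i-\sigma'_j)^2\mid g,\sigma]$. Thus
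$\sqrt Nv_{ij}=|x_i-x_j|^2$ for vectors $x_i$ in a Hilbert space, which we
translate so that $\sum_ix_i=0$. With $a=N^{-1}\sum_j|x_j|^2$, we have
$h_i=|x_i|^2+a$ and $B_{ij}=2\,x_i\cdot x_j+2a$.
\end{proof}

Let $A=-\nabla_g^2\log M_g(\sigma)$. For $c<1$, Gaussian integration by
parts in $z$ and log-concavity give
\begin{equation}\label{eq:smooth}
 v_{ij}=\frac c{c'}\,\E[z_{ij}\mid g,\sigma],\qquad
 h=\frac c{c'}\,\E[Z\sigma\mid g,\sigma],\qquad
 0\preceq A\preceq(c/c')^2I .
\end{equation}

Let $U_{-1}=0$, $U_0=1$ and $U_{k+1}=xU_k-U_{k-1}$ be the Chebyshev
polynomials of the semicircle law on $[-2,2]$. The derivative of $U_k(W)$ in
a direction $E$ is
\begin{equation}\label{eq:dU}
 \sum_{p+q=k-1}U_p(W)\,E\,U_q(W).
\end{equation}
Put $L=\lceil\log^2N\rceil$. We write $a\prec a'$ if
$|a|\le(\log N)^Ca'$ for large $N$. For positive semidefinite matrices the
same symbol refers to the order $\preceq$.

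\begin{lemma}[The good event]\label{lem:good}
Let $c<1$. For large $N$, outside an event of probability $e^{-\log^3N}$,
\[
 \|Z\|\le3,\qquad \|U_k(W)\|\le2(k+1),\qquad
 \|U_k(W)\sigma\|_\infty+\|h\|_\infty\prec1\qquad(k\le L+2).
\]
\end{lemma}

\begin{proof}
The event $\|W\|,\|Z\|\le2+N^{-1/10}$ fails with probability at most
$e^{-\kappa N^{4/5}}$, and it implies the first two bounds. It is convex and
invariant under gauge transformations and permutations. Condition on it and
fix the gauge $\sigma=\one$. By \eqref{eq:dU}, $(U_k(W)\one)_i$ and
$(Z\one)_i$ are $CL^3$-Lipschitz. Their means equal the means of their site
averages, which are $O(L)$. They therefore exceed $L^4$ in absolute value
with probability at most $e^{-\kappa L^2}$. The bound on $h$ follows from
\eqref{eq:smooth} and Markov's inequality.
\end{proof}

By \eqref{eq:smooth} and $\|U_k(W)\|\le(1+\|W\|)^k$, each fixed moment of
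every variable in Section~\ref{sec:interior} is at most $e^{C\log^2N}$. The
complement of the good event is therefore negligible in all expectations
there.

\begin{lemma}[Spectral moments of a Gibbs sample]\label{lem:moments}
The limit $b_\infty$ exists almost everywhere. For each
$\beta\in(0,\infty]$ one has $0\le b_\beta\le1$, and for each fixed $k$,
\[
 \frac1N\,\sigma^\T U_k(W)\sigma\longrightarrow c^ka_k
 \quad\text{in probability},\qquad
 a_k=a_k(\beta):=(k+1)\int_0^1b_\beta(q)^k\,\dd q .
\]
\end{lemma}

The proof is in Appendix~\ref{app:moments}. Expanding \eqref{eq:V} gives
$V_\beta(\rho)=\sum_ka_k^2\rho^k$ for $|\rho|<1$.

\section{The local limit theorem for \texorpdfstring{$|\rho|<1$}{|rho|<1}}
\label{sec:interior}

Write $\rho=c^2r$ with $0<c<1$ and $|r|<1$. In this section $g,g'$ have
correlation $r$, and $\sigma\sim M_g$, $\tau\sim M_{g'}$. The pair
$(\sigma,\tau)$ then has law $\PP_\rho$. Primes mark objects of the second
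system, except in derivatives of test functions.

For $s\in[0,1]^2$, let $\nu_s$ be the expectation in which edge $e$ has
correlation
\[
 r\,\bigl(1-s_1\mathbf 1_{\{1\in e\}}-s_2\mathbf 1_{\{2\in e\}}\bigr)
 \in[-|r|,|r|],
\]
and write $\nu=\nu_{(0,0)}$. Let $\nabla_j$ be the gradient in the edges at
site $j$, viewed as a vector in $\R^N$ with $j$th entry zero. Thus
$v_j=\nabla_j\log M$ is the $j$th column of $v$. Put
$A_{ij}=-\nabla_i\nabla_j^\T\log M$. For functions $\Phi(\sigma,\tau)$,
$F(g,\sigma)$ and $F'(g',\tau)$, formula \eqref{eq:price} reads
\begin{equation}\label{eq:star}
 \partial_{s_j}\nu_s[\Phi FF']
 =-r\,\nu_s\Bigl[\Phi\,\frac{\nabla_j(FM)}M\cdot
 \frac{\nabla_j(F'M')}{M'}\Bigr].
\end{equation}
We use two symmetries, both acting on the first system alone. The law at
$s=(1,0)$ is invariant under the gauge transformation at site $1$. The law
at $s=(1,1)$ is invariant under exchanging sites $1$ and $2$.

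\subsection{A matrix that controls the errors}

Define the positive semidefinite matrix
\[
 D=\frac1N\Bigl(I+\sum_{k\le L}U_k(W)\sigma\sigma^\T U_k(W)\Bigr)
 +\sum_{j=1}^2\bigl(v_jv_j^\T+A_{jj}\bigr).
\]

\begin{lemma}[A priori bound]\label{lem:apriori}
Uniformly in $s$, $\nu_s[\Tr D]\prec1$ and
$\nu_s[\Tr(DD')]\prec N^{-8/15}$.
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ be the average over $\sigma\sim M_g$.
Differentiating $\sum_\sigma M_g(\sigma)=1$ gives $\langle v\rangle=0$ and
$\langle A_{jj}\rangle=\langle v_jv_j^\T\rangle$. In Lemma~\ref{lem:score},
$B_{jj}=2\sigma_jh_j$, and the $j$th column $B_j$ satisfies
$B_jB_j^\T\preceq B_{jj}B$. Hence
\[
 Nv_jv_j^\T\preceq3\bigl(hh^\T+h_j^2\sigma\sigma^\T+2|h_j|B\bigr),\qquad
 \langle B\rangle=\langle h\sigma^\T+\sigma h^\T\rangle
 \preceq\langle hh^\T+\sigma\sigma^\T\rangle .
\]
Let $G$ be the two-point matrix at disorder $cg+c'z$. By \eqref{eq:smooth}
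and Jensen's inequality,
$\langle hh^\T\rangle\preceq(c/c')^2\E_z[ZGZ]$. Up to a positive matrix of
negligible trace from the bad event, we conclude that
\[
 \langle D\rangle\prec\frac1N\Bigl(I+\sum_P\E_z[PGP]\Bigr),\qquad
 P\in\{Z,U_0(W),\dots,U_L(W)\}.
\]
This proves the first bound.

Let $\Pi_n$ project onto Hermite degrees at most $n$, and let $\|\cdot\|_2$
be the $L^2$ norm of the Hilbert--Schmidt norm. All edge correlations are at
most $|r|$ in absolute value. For symmetric matrix functions
$\mathcal M(g)$ and $\mathcal M'(g')$, Mehler's formula therefore gives
\[
 \E\Tr(\mathcal M\mathcal M')\le
 \|\Pi_L\mathcal M\|_2\|\Pi_L\mathcal M'\|_2
 +|r|^L\|\mathcal M\|_2\|\mathcal M'\|_2 .
\]
For $\mathcal M=\E_z[PGP]$ we have $\|\mathcal M\|_2\prec N$, so the last
term is negligible. Multiplication by $P$ lowers the Hermite degree by at
most $L$. Hence
\[
 \|\Pi_L\mathcal M\|_2\le\|P\,(\Pi_{3L}G)\,P\|_2\prec\|\Pi_{3L}G\|_2 .
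\]
In the last step the bad event is handled by H\"older's inequality and
hypercontractivity, which cost only $e^{CL}$. Since
$G_{ij}=\sqrt N\partial_{ij}Y$ for $i\ne j$, input (I1) gives
\[
 \|\Pi_{3L}G\|_2^2\le N+2N(3L+1)\Var Y\prec N^{22/15}.
\]
The second bound follows from
$\nu_s[\Tr(DD')]=\E\Tr(\langle D\rangle\langle D'\rangle)$.
\end{proof}

Fix $k\le L$. Put $y=U_k(W)\sigma$, $y'=U_k(W')\tau$ and
$w_j=\nabla_j(y_jM)/M$. Let $J_i$ be the Jacobian of the vector $y$ with
respect to the edges at site $i$.

\begin{lemma}[Cost of changing $s$]\label{lem:move}
Let $i,j,l\in\{1,2\}$. On the good event, $J_i^\T J_i\prec D$ and
$w_jw_j^\T\prec D$. For $|\Phi|\le1$, uniformly in $s$ and $k\le L$,
\[
 \nu_s|w_j\cdot w_l'|\prec N^{-4/15},\quad
 \partial_{s_i}\nu_s[\Phi\,y_jy_l']\prec N^{-4/15},\quad
 \partial_{s_i}\nu_s[\Phi\,w_j\cdot w_l']\prec N^{-8/15}.
\]
\end{lemma}

\begin{proof}
Write $|x|_D^2=x^\T Dx$. Moving the edges at $i$ in the direction $x$
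changes $W$ by a matrix $E$ such that, for every vector $\eta$,
\[
 \|E\|\le|x|/\sqrt N\le|x|_D,\qquad
 |E\eta|\le N^{-1/2}\bigl(|x\cdot\eta|+2|x|\,\|\eta\|_\infty\bigr).
\]
Thus $|EU_q(W)\sigma|\prec|x|_D$ for $q\le L$ on the good event. By
\eqref{eq:dU}, the first derivative of $y$ in the direction $x$ has norm
$\prec|x|_D$. Its second derivative in directions $x,\tilde x$ has norm
$\prec|x|_D|\tilde x|_D$. Next,
\begin{align*}
 \nabla_i(y_jM)/M&=\nabla_iy_j+y_jv_i,\\
 \nabla_i\nabla_j^\T(y_jM)/M&=\nabla_i\nabla_j^\T y_j+(\nabla_iy_j)v_j^\T
 +v_i(\nabla_jy_j)^\T+y_j(v_iv_j^\T-A_{ij}).
\end{align*}
Here $y_j\prec1$, and $A\succeq0$ gives
$|x^\T A_{ij}\tilde x|\le|x|_D|\tilde x|_D$. So the first expression has the
form $D^{1/2}\eta$ with $|\eta|\prec1$. The second has the form
$D^{1/2}KD^{1/2}$ with $\|K\|\prec1$. Their scalar products with the
corresponding objects of the second system are $\prec(\Tr DD')^{1/2}$ and
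$\prec\Tr DD'$, respectively. Apply \eqref{eq:star} and
Lemma~\ref{lem:apriori}.
\end{proof}

\subsection{Stein's equation}

\begin{proposition}[Approximate Stein identity]\label{prop:stein}
Uniformly over $\phi$ with $|\phi|,|\phi'|\le1$ and $|\phi''|\le N^{1/4}$,
\[
 \nu[X\phi(X)]=V_\beta(\rho)\,\nu[\phi'(X)]+o(1).
\]
\end{proposition}

\begin{proof}
We write $\approx$ for equality up to an error $\prec N^{-1/30}$, uniform in
$k\le L$. Put $P_k=\sigma\cdot y/N$ and $X^-=X-u_1/\sqrt N$.

\smallskip\noindent\emph{The cavity step.}
Site symmetry and Taylor's formula give
\begin{equation}\label{eq:split}
 N^{-1/2}\nu[\phi(X)\,y\cdot y']\approx
 \nu[\phi'(X)\,\sigma_1y_1\tau_1y_1']+\sqrt N\,\nu[\phi(X^-)\,y_1y_1'].
\end{equation}
In the first term, move $s$ to $(1,1)$, exchange sites $1$ and $2$ in the
first system, and move back. Lemma~\ref{lem:move} controls the two moves,
and the exchange changes $\phi'(X)$ by $O(N^{-1/4})$. We may therefore
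replace $\sigma_1y_1$ by $\sigma_2y_2$. By site symmetry, the first term is
$\approx\nu[\phi'(X)P_kP_k']$.

The second term vanishes at $s=(1,0)$, since the gauge transformation
reverses $y_1$ and fixes $X^-$. By \eqref{eq:star} and
Lemma~\ref{lem:move}, it equals
\[
 r\sqrt N\int_0^1\nu_{(s_1,0)}[\phi(X^-)\,w_1\cdot w_1']\,\dd s_1
 \approx r\sqrt N\,\nu[\phi(X)\,w_1\cdot w_1'].
\]
The error is $\prec N^{1/2-8/15}=N^{-1/30}$. Again move to $(1,1)$, exchange
the sites, and move back. The exchange changes $\phi(X)$ by $O(N^{-1/2})$.
It turns $w_1\cdot w_1'$ into $w_2\cdot w_1'+(w_2)_1(w_1')_2$. The last
product has expected absolute value at most
$\E|w_1|^2/(N-1)\prec N^{-1}$. So we may replace $w_1$ by $w_2$, and site
symmetry gives
\begin{equation}\label{eq:cavity}
 N^{-1/2}\nu\bigl[\phi(X)\,(y\cdot y'-r\,\mathcal S)\bigr]
 \approx\nu[\phi'(X)P_kP_k'],\qquad
 \mathcal S:=\frac1N\sum_{j,l}w_j\cdot w_l' .
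\end{equation}

\smallskip\noindent\emph{Removing the derivatives.}
With the convention $\partial_{ii}=0$, compare $\mathcal S$ with the crossed
sum $\mathcal C$:
\[
 \mathcal S=\frac1N\sum_{i,j,l}
 \frac{\partial_{ij}(y_jM)\,\partial_{il}(y_l'M')}{MM'},\qquad
 \mathcal C:=\frac1N\sum_{i,j,l}
 \frac{\partial_{il}(y_jM)\,\partial_{ij}(y_l'M')}{MM'}.
\]
In $\mathcal C$, the sum over $j,l$ at $i=1$ is
\[
 \Tr(J_1J_1')+v_1'\cdot J_1y'+v_1\cdot J_1'y+(v_1\cdot y')(v_1'\cdot y).
\]
Since $yy^\T\preceq ND$, this is $\prec\Tr D+\Tr D'+N\Tr(DD')$ on the good
event. Site symmetry and Lemma~\ref{lem:apriori} give
\begin{equation}\label{eq:crossed}
 N^{-1/2}\nu[\phi(X)\,\mathcal C]\approx0 .
\end{equation}

Put $\tilde g=(g-rg')/(1-r^2)$ and $\tilde g'=(g'-rg)/(1-r^2)$, with
matrices $\widetilde W,\widetilde W'$. Two integrations by parts against the
density of $(g,g')$ give
\[
 \E[\partial_eF\,\partial_{e'}F']
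 =\E\Bigl[FF'\Bigl(\tilde g_e\tilde g'_{e'}
 +\frac{r}{1-r^2}\mathbf 1_{\{e=e'\}}\Bigr)\Bigr].
\]
Set $\varkappa=r(1-N^{-1})/(1-r^2)$. Inside $\nu[\phi(X)\,\cdot\,]$ we may
thus replace $\mathcal S$ by
$y^\T(\widetilde W\widetilde W'+\varkappa)y'$ and $\mathcal C$ by
$y^\T(\widetilde W'\widetilde W+\varkappa)y'$, with no error. Add $r^3$
times \eqref{eq:crossed} to \eqref{eq:cavity}. The terms containing $W'W$
cancel, and we obtain
\begin{equation}\label{eq:closed}
 N^{-1/2}\nu\bigl[\phi(X)\,\sigma^\T U_k(W)\,\mathcal K(W,W')\,
 U_k(W')\tau\bigr]\approx\nu[\phi'(X)P_kP_k'],
\end{equation}
where every $W$ stands to the left of every $W'$, and
\[
 \mathcal K(x,x')=\frac{(1-r^2)^2-r(1+r^2)xx'+r^2(x^2+x'^2)}{1-r^2}.
\]

\smallskip\noindent\emph{Summation.}
The polynomial $\mathcal K$ is the reciprocal of the Mehler kernel of the
semicircle law~\cite{BKS}:
\[
 \mathcal K(x,x')\sum_{k\ge0}r^kU_k(x)U_k(x')=1\qquad(x,x'\in[-2,2]).
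\]
If the sum is cut at $k=L$, the product differs from $1$ by a combination of
the $U_p(x)U_q(x')$ with $p,q\le L+2$, whose coefficients have absolute sum
$O(|r|^L)$. Multiply \eqref{eq:closed} by $r^k$ and sum over $k\le L$. This
gives
\[
 \nu[X\phi(X)]\approx\nu\Bigl[\phi'(X)\sum_{k\le L}r^kP_kP_k'\Bigr].
\]
On the good event $|P_k|\le2(k+1)$. By Lemma~\ref{lem:moments}, the sum
converges in $L^1$ to $\sum_k(c^2r)^ka_k^2=V_\beta(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt} for $|\rho|<1$]
Positivity of $V$ is clear from \eqref{eq:V}. Let $|T|\le1$ and
$|T'|\le N^{1/4}$. The bounded solution of
$V\phi'-x\phi=T-\E T(\mathcal N(0,V))$ satisfies $|\phi|,|\phi'|\le C$ and
$|\phi''|\le CN^{1/4}$ \cite[Lemma~2.4]{CGS}.
Proposition~\ref{prop:stein} gives, uniformly in $T$,
\begin{equation}\label{eq:weak}
 \nu[T(X)]-\E\,T(\mathcal N(0,V))\longrightarrow0 .
\end{equation}

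It remains to control scales below $N^{-1/4}$. Put
$p(n)=\PP_\rho(\sigma\cdot\tau=n)$. For any $|T|\le1$, exchangeability of
the $u_i$ gives
\[
 2\nu[u_1T(X^-)]=\sum_nT\Bigl(\frac n{\sqrt N}\Bigr)
 \Bigl[p(n+1)\Bigl(1+\frac{n+1}N\Bigr)
 -p(n-1)\Bigl(1-\frac{n-1}N\Bigr)\Bigr].
\]
The expectation on the left vanishes at $s=(1,0)$. By \eqref{eq:star} its
derivative is bounded by $\nu_s|v_1\cdot v_1'|$. Both $|v_1\cdot v_1'|$ and
$|\sigma\cdot\tau|/N$ are at most $(\Tr DD')^{1/2}$. Therefore
\[
 \sum_n|p(n+1)-p(n-1)|\prec N^{-4/15}.
\]
Let $\xi,\xi'$ be independent and uniform on $[-1,1]$, and put
$X^\circ=X+N^{-1/2}\xi$. By the last bound, the total variation distance
between $X^\circ$ and $X^\circ+N^{-1/4}\xi'$ is
$\prec N^{1/4-4/15}=N^{-1/60}$. Averaging a function bounded by $1$ over
$N^{-1/4}\xi'$ makes it $N^{1/4}$-Lipschitz. Hence \eqref{eq:weak} shows
that $X^\circ\to\mathcal N(0,V)$ in total variation, which is
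\eqref{eq:llt}.
\end{proof}

\section{The endpoint \texorpdfstring{$\rho=-1$}{rho=-1}}
\label{sec:endpoint}

Fix $u\in\{\pm1\}^N$, and put $R=N^{-1}\sum_iu_i$,
$I_\pm=\{i:u_i=\pm1\}$ and $n_\pm=|I_\pm|$. Define the orthogonal involution
$(Sg)_{ij}=-u_iu_jg_{ij}$. Sums, norms and scalar products of edge arrays
run over $i<j$. For $t=c^2\in[\frac12,1]$ and an edge array $\xi$, set
\[
 \Theta_t(\xi)=\E[f_c(g+\xi)\,f_c(Sg+\xi)],\qquad
 \Psi_t(u)=\log\Theta_t(0).
\]
Correlation $-t$ is realized by $\sigma\sim M_g$ and $\tau\sim M_{-g}$. Gauge
invariance therefore gives
\begin{equation}\label{eq:density}
 \PP_{-t}(\sigma_i\tau_i=u_i\text{ for all }i)=2^{-N}e^{\Psi_t(u)}.
\end{equation}
An edge array is \emph{block constant} if its entry at $\{i,j\}$ depends
only on $\{u_i,u_j\}$. Call it \emph{admissible} if, in addition,
$\|\xi\|_\infty\le1/N$ and $|\sum\xi_{ij}|\le\sqrt N$.

\begin{proposition}[Lower bound under small shifts]\label{prop:lower}
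Given $\beta_0>0$, there are $\delta,C,N_0>0$ such that
$\log\Theta_t(\xi)\ge-C(1+NR^2)$ for all $\beta\ge\beta_0$, $N\ge N_0$,
$t\in[\frac12,1]$, $|R|\le\delta$ and admissible $\xi$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. It uses that there are only $2^N$
configurations, and it is the step that fails on the sphere.

\begin{lemma}[Royen's inequality without symmetry]\label{lem:doubling}
Let $F_1,F_2$ be log-concave, smooth and bounded, with bounded derivatives.
Evaluate $F_i$ at $g^i$, where $g^1,g^2$ have correlation $t\in[0,1]$. Then
\[
 \E[F_1F_2]\;\E[\nabla F_1\cdot\nabla F_2]\ge
 \E[F_2\nabla F_1]\cdot\E[F_1\nabla F_2].
\]
\end{lemma}

\begin{proof}
Let $(x^1,x^2)$ and $(y^1,y^2)$ be independent copies of $(g^1,g^2)$. For
fixed $x^i$, the function
$\widehat F_i(y)=F_i(\frac{x^i+y}{\sqrt2})F_i(\frac{x^i-y}{\sqrt2})$ is even
and log-concave. By (I4) and \eqref{eq:price},
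$\E[\nabla\widehat F_1(y^1)\cdot\nabla\widehat F_2(y^2)]\ge0$. The pairs
$(x+y)/\sqrt2$ and $(x-y)/\sqrt2$ are again independent copies of
$(g^1,g^2)$. Expanding the product shows that this expectation is the
difference of the two sides.
\end{proof}

\begin{proposition}[One-sided Lipschitz bound]\label{prop:lip}
Let $K\ge1$ and $\beta\ge\beta_0$, and let $N$ be large in terms of $K$ and
$\beta_0$. If $t\in[\frac12,1)$, $\sqrt N|R|\le K$ and $\Psi_t(u)\le K$,
then $\partial_t\Psi_t(u)\ge-C_K$, where $C_K$ depends only on $K$ and
$\beta_0$.
\end{proposition}

\begin{proof}
With $g^1,g^2$ of correlation $t$, we have
$\Theta_t(\xi)=\E[f_1(g^1+c\xi)f_1(Sg^2+c\xi)]$. Put
\[
 \bar v=\E[f_1(Sg^2)\,\nabla f_1(g^1)]/\Theta_t(0).
\]
The symmetry $(g^1,g^2)\mapsto(Sg^2,Sg^1)$ and Lemma~\ref{lem:doubling} give
\[
 \nabla\log\Theta_t(0)=2c\bar v,\qquad
 \partial_t\Psi_t\ge\bar v\cdot S\bar v .
\]
The array $\bar v$ is block constant. Its values $v_{++},v_{--},v_{+-}$ are
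nonnegative by Lemma~\ref{lem:score}.

By Pr\'ekopa's theorem $\log\Theta_t$ is concave.
Proposition~\ref{prop:lower} at $\pm\xi$, together with $\Psi_t\le K$,
therefore gives $|\bar v\cdot\xi|\le C_K$ for every admissible $\xi$. The
choice $\xi_{ij}=N^{-3/2}$ shows that all three values are
$O_K(N^{-1/2})$. The choice $\xi_{ij}=(u_i+u_j)/(2KN)$ then gives
$v_{++}-v_{--}=O_K(N^{-1})$. Since $n_\pm=N/2+O_K(\sqrt N)$, it follows that
$n_+v_{++}-n_-v_{--}=O_K(1)$.

Lemma~\ref{lem:score} with $x=\one_{I_+}/n_+-\one_{I_-}/n_-$ gives
$2v_{+-}\ge(1-n_+^{-1})v_{++}+(1-n_-^{-1})v_{--}$. Hence
$v_{+-}^2\ge(1-C/N)v_{++}v_{--}$, and
\[
 \bar v\cdot S\bar v
 =n_+n_-v_{+-}^2-\binom{n_+}2v_{++}^2-\binom{n_-}2v_{--}^2
 \ge-\tfrac12(n_+v_{++}-n_-v_{--})^2-C_K. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:llt} for $\rho=-1$]
When $\sqrt N|R|\le K$, Proposition~\ref{prop:lip} shows that
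$\min\{\Psi_t,K\}+C_Kt$ is nondecreasing on $[\frac12,1]$. Thus
$\Psi_1\ge\Psi_t-C_K(1-t)$ whenever $\Psi_t\le K$. By \eqref{eq:density},
the total variation distance between the laws of $u$ at correlations $-t$
and $-1$ is
\[
 2^{-N}\sum_u\bigl(e^{\Psi_t(u)}-e^{\Psi_1(u)}\bigr)_+
 \le C_K(1-t)+\PP_{-t}(|X|>K)+\PP_{-t}(|X|\le K,\ \Psi_t>K).
\]
The second term is at most $K^{-2}$, by Theorem~\ref{thm:finite}.

For the third, note that $e^{\Psi_t}$ is the ratio of
$\PP_{-t}(\sigma\cdot\tau=n)$ to the corresponding binomial weight. By
Remark~\ref{rem:size}, $0<V_\beta(-1)\le V_\beta(-t)\le1$. Take $K$ with
$e^K>3V_\beta(-1)^{-1/2}$. For large $N$, every $n$ counted in the third
term then has at least twice the Gaussian weight in \eqref{eq:llt} at
$\rho=-t$. So that term tends to zero for each fixed $t<1$.

Finally $V_\beta$ is continuous at $-1$. Let $N\to\infty$, then
$t\uparrow1$, then $K\to\infty$.
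\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Theorem~\ref{thm:llt} and Proposition~\ref{prop:ui} give
$\int_J\widehat\chi_N\to\int_JV_\beta$ for every interval
$J\subset[-1,0]$. Since $\widehat\chi_N$ is nondecreasing and $V_\beta$ is
continuous, $\limsup_N\widehat\chi_N(\rho)\le V_\beta(\rho)$ for
$\rho\in[-1,0)$. Theorem~\ref{thm:llt} and Fatou's lemma give the matching
lower bound. At $\rho=0$ both sides equal $1$. The covariance limit follows
from \eqref{eq:cov} and
$\int_{-1}^0(1+\rho x)(1-\rho x)^{-3}\dd\rho=(1+x)^{-2}$.
\end{proof}

\section{Conclusions and outlook}

On $[-1,0]$ the coupled susceptibility is at most $1$ at every size and
temperature, and its limit is determined by the Parisi measure. The two
extreme energies have bounded covariance although their variances diverge.
The configurations attaining them have an asymptotically Gaussian overlap
on the scale $N^{-1/2}$.

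The results concern Gaussian couplings, zero field, fixed $\rho<1$ and the
disorder-averaged law. We have not obtained a rate of convergence, because
(I2) is qualitative. For $0<\rho<1$ we prove \eqref{eq:llt} but not
convergence of second moments, since Proposition~\ref{prop:ui} uses the sign
of $\rho$. For non-Gaussian couplings, and hence for the comparison of
maximum cuts with minimum bisections in a random graph, one would need a
substitute for log-concavity.

\appendix

\section{Spectral moments and the Parisi measure}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Finite $\beta$.} Write $b=b_\beta$ and $x(q)=\mu_\beta([0,q])$. For
replicas from $\mathcal G_{cg+c'z}$, put
$P^k_{\alpha\ell}=(\sigma^\alpha)^\T U_k(W)\sigma^\ell/N$ and $Q=P^0$. Let
$\psi_k$ be odd, with $\psi_k(q)=(k+1)c^k\int_0^qb^k$ on $[0,1]$. We show by
induction on $k$ that
\begin{equation}\label{eq:induction}
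 \E\bigl[F\,(P^k_{\alpha\alpha'}-\psi_k(Q_{\alpha\alpha'}))\bigr]\to0
\end{equation}
for all $n\ge2$, all $\alpha,\alpha'\le n$, and every continuous function
$F$ of the overlaps of $n$ replicas. The case $k=0$ is an identity.

Integrate by parts in the last factor $W$ of
$\E[F\,(\sigma^\alpha)^\T U_k(W)W\sigma^{\alpha'}]/N$. By \eqref{eq:dU}, the
derivative of $U_k$ contributes
$\sum_{p+q=k-1}N^{-1}\Tr U_p(W)\,P^q_{\alpha\alpha'}$, up to $O(1/N)$ in
$L^1$. By the semicircle law this is $P^{k-1}_{\alpha\alpha'}+o(1)$. The
derivative of the Gibbs weights and the Chebyshev recurrence then give
\[
 \E[F\,P^{k+1}_{\alpha\alpha'}]
 =c\beta\,\E\Bigl[F\Bigl(\sum_{\ell\le n}P^k_{\alpha\ell}Q_{\ell\alpha'}
 -nP^k_{\alpha,n+1}Q_{n+1,\alpha'}\Bigr)\Bigr]+o(1).
\]
Replace $P^k$ by $\psi_k(Q)$ using the induction hypothesis, and pass to the
limit array in (I2). The signs factor out as
$\epsilon_\alpha\epsilon_{\alpha'}$. Put $q=q_{\alpha\alpha'}$, with
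$q_{\ell\ell}=1$, and write $\psi$ for $\psi_k$. Ultrametricity gives, for
every $\ell$,
\[
 \psi(q_{\alpha\ell})q_{\ell\alpha'}
 =\psi(q)(q_{\ell\alpha'}-q)_+
 +q\bigl[\psi(q_{\alpha\ell}\vee q)-\psi(q)\bigr]
 +(q_{\alpha\ell}\wedge q)\,\psi(q_{\alpha\ell}\wedge q).
\]
Each term involves only one overlap with replica $\ell$. By (I2), given the
first $n$ replicas, the expression
$\sum_{\ell\le n}\varphi(q_{\alpha\ell})-n\varphi(q_{\alpha,n+1})$ has mean
$\varphi(1)-\int\varphi\,\dd\mu_\beta=\int_0^1\varphi'x$ for Lipschitz
$\varphi$. The replica sum therefore has conditional mean
$\epsilon_\alpha\epsilon_{\alpha'}T(q)$, where
\[
 T(q)=\psi(q)\int_q^1x+q\int_q^1\psi'x+\int_0^q(s\psi(s))'x(s)\,\dd s .
\]
We have $T(0)=0$, $\beta x=-b'$ and $b(1)=0$. Hence
\[
 \beta T'(q)=\psi'(q)b(q)-\int_q^1\psi'b'=(k+2)c^kb(q)^{k+1}.
\]
So $c\beta T=\psi_{k+1}$, which completes the induction.

Taking $F=1$ and $\alpha=\alpha'$ gives $\E P^k_{11}\to c^ka_k(\beta)$. In
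the gauge $\sigma=\one$, $P^k_{11}$ is $C_kN^{-1/2}$-Lipschitz on
$\{\|W\|\le3\}$. For each $\delta>0$ and large $N$, concentration gives
\begin{equation}\label{eq:conc}
 \PP\bigl(|P^k_{11}-c^ka_k(\beta)|>\delta\bigr)\le e^{-\kappa N},
\end{equation}
where $\kappa=\kappa(k,\delta)>0$ does not depend on $\beta$. Since
$\|W\|\to2$ and $|U_k|\le k+1$ on $[-2,2]$, the case $c=1$ gives
$\int b^k\le1$ for all $k$. Thus $b\le1$.

\smallskip\noindent\emph{Zero temperature.}
Let $\mathsf P_\beta$ be the law of $(g,z,\sigma)$. The relative entropy
$\KL(\mathsf P_\infty\|\mathsf P_\beta)$ is at most
$\beta\,\E[Y-\max H]$, which is at most the expected entropy of the Gibbs
measure. The expected energy equals $\frac{\beta N}2(1-\E Q_{12}^2)$ and is
at most $N$. Up to a global sign, two replicas therefore differ in at most
$N/\beta$ sites on average. Describing the second replica relative to the
first gives, for $\beta\ge2$,
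\[
 \KL(\mathsf P_\infty\|\mathsf P_\beta)\le\log2+N\,\mathsf h(1/\beta),
\]
where $\mathsf h$ is the binary entropy. The entropy inequality and
\eqref{eq:conc} yield
\[
 \limsup_N\mathsf P_\infty\bigl(|P^k_{11}-c^ka_k(\beta)|>\delta\bigr)
 \le\mathsf h(1/\beta)/\kappa(k,\delta).
\]
The right side tends to zero as $\beta\to\infty$. So $a_k(\beta)$ is Cauchy,
and under $\mathsf P_\infty$ the variable $P^k_{11}$ converges in
probability to $c^k\lim_\beta a_k(\beta)$. The $b_\beta$ are nonincreasing,
take values in $[0,1]$, and all their moments converge. They therefore
converge almost everywhere, and $\lim_\beta a_k(\beta)=a_k(\infty)$.
\end{proof}

\section{A lower bound for overlap probabilities}\label{app:lower}

\begin{lemma}[Variational bound]\label{lem:var}
Let $F$ be positive, bounded and log-concave, and let $S$ be an orthogonal
involution. For every probability measure $Q$ whose mean $m$ satisfies
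$Sm=m$,
\[
 \log\E[F(g)F(Sg)]\ge\tfrac12|m|^2-2\KL(Q\|\gamma)+2\int\log F\,\dd Q .
\]
\end{lemma}

\begin{proof}
The function $\Lambda(x)=\log\E[e^{x\cdot g}F(g)]$ is smooth and
superlinear, has positive definite Hessian, and is at most $C+|x|^2/2$.
Write $x=x_++x_-$ with $Sx_\pm=\pm x_\pm$. Then
\[
 \varphi(x_+)=\min_{x_-}\Lambda(x_++x_-)-|x_+|^2
\]
is smooth and attains its maximum. At the corresponding point $x$ one has
$\nabla\Lambda(x)=2x_+$.

Put $F_1(y)=F(y+2x_+)e^{-Sx\cdot y}$ and $F_2=F_1\circ S$. Translating by
$2x_+$ gives
\[
 \int F_i\,\dd\gamma=e^{\Lambda(x)},\qquad \int yF_i\,\dd\gamma=0,\qquad
 \int F_1F_2\,\dd\gamma=e^{2|x_+|^2}\E[F(g)F(Sg)].
\]
By (I3), $\log\E[F(g)F(Sg)]\ge2\max\varphi\ge2\varphi(m/2)$. The Gibbs
variational principle gives
$\Lambda(m/2+x_-)\ge|m|^2/2-\KL(Q\|\gamma)+\int\log F\,\dd Q$ for every
$x_-$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
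We modify $\pi$ at small entropy cost until its mean vanishes on the edges
inside $I_+$ and inside $I_-$. Replacing $u$ by $-u$ if necessary, assume
$0\le R\le\delta$.

\smallskip\noindent\emph{Three averages under $\pi$.}
Put $\ell=W\one$ and
\[
 \bar m=\E_\pi g_{12},\quad
 \omega=\E_\pi[g_{12}\sgn(\ell_1-\ell_3)],\quad
 \omega_2=\E_\pi[g_{12}\sgn(\ell_1-\ell_3)\sgn(\ell_2-\ell_4)].
\]
We claim that
\begin{equation}\label{eq:three}
 \bar m\asymp N^{-1/2},\qquad\omega\asymp N^{-1/2},\qquad
 \omega_2=O(N^{-1/2}).
\end{equation}

First, $\binom N2\bar m/\sqrt N$ is $c$ times the expected energy. That
energy is at most $N$ and is nondecreasing in $\beta$. At
$\beta_1=\min\{\beta_0,\frac12\}$ it equals
$\frac{\beta_1}2(N-\widehat\chi_N(1))$, and there
$\widehat\chi_N(1)\le4/3$ by~\cite{Tierz}.

Second, exchangeability gives
$\omega=\sqrt N\,\E_\pi|\ell_1-\ell_3|/(2(N-2))$. The norm $\|W\|$ is gauge
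invariant, so it has the same law under $\pi$ and $\gamma$. This gives the
upper bound. Under $\gamma$, the vector $(\ell_j-\ell_1)_{j\ge2}$ is
Gaussian with covariance at least $I/2$, so its density is at most $1$.
Since $\pi\le2^N\gamma$, the volume of an $\ell^1$ ball gives
\[
 \pi\Bigl(\sum_{j\ge2}|\ell_j-\ell_1|\le\frac{N-1}{100}\Bigr)
 \le2^N\Bigl(\frac{2e}{100}\Bigr)^{N-1}\le\frac12 .
\]
This gives the lower bound.

Third, choose $n=n_-$ disjoint pairs $(i_p,j_p)\in I_+\times I_-$, and put
$\eta_p=\sgn(\ell_{i_p}-\ell_{j_p})$. Then
$n(n-1)|\omega_2|=|\E_\pi\sum_{p\ne q}g_{i_pi_q}\eta_p\eta_q|
\le n\sqrt N\,\E\|W\|$. This proves \eqref{eq:three}.

\smallskip\noindent\emph{The tilt.}
Exchanging $i_p$ and $j_p$ preserves $\pi$ and reverses only $\eta_p$. So the
$\eta_p$ are independent fair signs. For $|\theta|\le1$, the measure
$\prod_p(1+\theta\eta_p)\,\pi$ is thus a probability measure with relative
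entropy at most $n\theta^2$ with respect to $\pi$. Let $Q_0$ be its average
over the permutations preserving $I_\pm$. Then
$\KL(Q_0\|\pi)\le n\theta^2$, and the mean $m^0$ of $Q_0$ is block constant.
By the same exchanges, only the pairs meeting an edge affect its mean, and
$\sum g_{ij}$ keeps its law. Hence
\begin{gather*}
 m^0_{++}=\bar m+2\theta\omega\,\frac{n_-}{n_+}+O(\theta^2|\omega_2|),\qquad
 m^0_{--}=\bar m-2\theta\omega+\theta^2\omega_2,\\
 \sum m^0_{ij}=\binom N2\bar m .
\end{gather*}

\smallskip\noindent\emph{The shift.}
Put $\zeta=u-R\one$, so that $\zeta\cdot\one=0$. Let $Q$ be the translate of
$Q_0$ by $(-\lambda\zeta_i\zeta_j-\xi_{ij})_{i<j}$. Its mean $m$ satisfies
$Sm=m$ exactly when
\[
 m^0_{++}-\xi_{++}=\lambda(1-R)^2,\qquad
 m^0_{--}-\xi_{--}=\lambda(1+R)^2 .
\]
Eliminating $\lambda$ leaves an equation, continuous in $\theta$, of the
form
\[
 4\theta\omega+O\bigl(N^{-1/2}(R+\theta^2+N^{-1/2})\bigr)=0 .
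\]
For small $\delta$ and large $N$, \eqref{eq:three} shows that it has a root
$\theta=O(R+N^{-1/2})$, and that the resulting $\lambda$ is positive and
$O(N^{-1/2})$.

By Lemma~\ref{lem:score}, subtracting $\lambda\zeta_i\zeta_j$ from $g_{ij}$
does not decrease $f_c$. Also
$\KL(Q\|\gamma)=\KL(Q_0\|\gamma)+(|m|^2-|m^0|^2)/2$. Lemma~\ref{lem:var}
with $F=f_c(\,\cdot+\xi)$ therefore gives
\[
 \log\Theta_t(\xi)\ge|m^0|^2-\tfrac12|m|^2-2n\theta^2 .
\]
By Cauchy--Schwarz, $|m^0|^2\ge\binom N2\bar m^2=N^2\bar m^2/2-O(1)$. The
array $m$ is constant on the $N^2(1-R^2)/4$ edges between $I_+$ and $I_-$
and vanishes elsewhere. Its sum is
\[
 \binom N2\bar m+\frac\lambda2|\zeta|^2-\sum\xi_{ij}
 =\frac{N^2\bar m}2+O(\sqrt N).
\]
Hence $|m|^2=N^2\bar m^2+O(1+NR^2)$. The terms of order $N$ cancel, and
$n\theta^2=O(1+NR^2)$.
\end{proof}

\end{document}
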